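# A Short Proof of the Mizuno–Todd–Ye Estimate for the Second-Order Term in Path-Following Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the estimates of Mizuno, Todd and Ye for the componentwise product of the projections of a fixed vector onto a uniformly random subspace and its orthogonal complement. One deterministic inequality reduces both their expectation bound and their high-probability bound to the $\ell_4$-norm of a random unit vector. It also improves the high-probability bound by a factor $\sqrt2$.

## 1. Introduction

Our purpose is to simplify the probabilistic argument that Mizuno, Todd and Ye [2] offered to explain why path-following methods for linear programming outperform their worst-case guarantees. The step length in such a method is limited by a second-order term $Pq=(p_jq_j)_j$, where $p$ and $q$ are the projections of a vector $r\in R^n$ onto a subspace and its orthogonal complement. Mizuno [1] bounded $\|Pq\|$ by a constant times $\|r\|^2$. The main theorem of [2] gains a factor of order $\sqrt n$ when the subspace is uniformly random and the components of $r$ are of comparable size.

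The proof in [2] expands $\|Pq\|^2$ into six terms. Three are bounded by a case distinction, and two are handled by a sign symmetry, which costs a factor 2 in the high-probability statement. The last is shown to concentrate by estimating its variance. That step uses mixed eighth moments on the sphere, a constrained maximization, and an appendix of trigonometric integrals. We know of no earlier, simpler proof of the theorem.

We instead bound each product $p_jq_j$ from both sides *before* squaring it. No cross terms appear, so the case distinction, the symmetry argument and the factor 2 all disappear. The triangle inequality and the weak law of large numbers then replace the variance calculation.

The ingredients have earlier sources. The decomposition (6) below and the invariance argument come from Lemma 1 of [2], and our fourth-moment calculation is a Gaussian form of Lemma 2 there. Of the two componentwise bounds, the upper one is the familiar $p_jq_j\le r_j^2/4$. As we recall, the lower one appears in the journal article [3] and in Ye's book [6], where it controls the most negative component of $Pq$ for long-step methods; this attribution is from memory. Applying the law of large numbers to a normalized Gaussian vector is a standard device; see, e.g., [4]. Our contribution is the observation that the two componentwise bounds together give the whole Euclidean-norm theorem, with a better constant.

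Section 2 recalls where $Pq$ comes from. Section 3 contains the entire proof and can be read on its own. For completeness, sections 4 and 5 recover the two algorithmic consequences by the arguments of [2].

## 2. A path-following step

Consider the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual $\max\{b^Ty: A^Ty+s=c,\ s\ge0\}$, with $x,s\in R^n$ and $n\ge2$. We write $X,S,P$ for the diagonal matrices formed from $x,s,p$, and $e$ for the vector of ones. The Euclidean norm is $\|\cdot\|$ and the $\ell_k$-norm is $\|\cdot\|_k$. For $0<\alpha<1$, let $N(\alpha)$ consist of the feasible pairs with $x,s>0$ and $\|Xs-\mu e\|\le\alpha\mu$, where $\mu=x^Ts/n$.

For $\gamma\in[0,1]$, the Newton direction at such a pair solves

$$Sd_x+Xd_s=\gamma\mu e-Xs,\qquad Ad_x=0,\qquad A^Td_y+d_s=0.$$

Thus $p=(X^{-1}S)^{1/2}d_x$ and $q=(XS^{-1})^{1/2}d_s$ are the projections of

$$r=(XS)^{-1/2}(\gamma\mu e-Xs)$$

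onto the null space of $A(XS^{-1})^{1/2}$ and onto its orthogonal complement. Since $p^Tq=0$, a step of length $\theta$ gives

$$\mu(\theta)=(1-\theta+\theta\gamma)\mu,\qquad X(\theta)s(\theta)-\mu(\theta)e=(1-\theta)(Xs-\mu e)+\theta^2Pq. \tag{1}$$

Suppose that, all along the step, $\mu(\theta)>0$ and the last vector has norm at most $\alpha\mu(\theta)$. Then no product $x_j(\theta)s_j(\theta)$ vanishes, and by continuity the step stays in $N(\alpha)$. A small $\|Pq\|$ therefore permits a long step.

## 3. Probabilistic analysis of the second-order term

Let $n\ge2$, let $r\in R^n$ be nonzero, and put $\rho=\|r\|_\infty/\|r\|$. For a subspace $U\subseteq R^n$, let $p$ and $q$ be the orthogonal projections of $r$ onto $U$ and $U^\perp$, and let $P=\mathrm{diag}(p)$. Mizuno's worst-case bound [1] will be a by-product of the proof.

**Proposition 1.** For every subspace $U$,

$$\|Pq\|\le\frac{\sqrt2}{4}\|r\|^2. \tag{2}$$

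The main result is the following.

**Theorem 1.** Fix $r\neq0$ and $0\le d\le n$. Let $U$ be a random $d$-dimensional subspace whose distribution is invariant under orthogonal transformations. Then

$$E\|Pq\|\le\frac{\|r\|^2}{4}\Big(\rho^2+\frac{3}{n+1}\Big)^{1/2}, \tag{3}$$

and, for every fixed $\epsilon>0$,

$$\Pr\Big\{\|Pq\|\le\frac{\|r\|^2}{4}\Big(\rho^2+\frac{3+\epsilon}{n}\Big)^{1/2}\Big\}\to1 \tag{4}$$

as $n\to\infty$, uniformly in $r$ and $d$.

This implies Theorem 1 of [2], which has the larger quantities $\rho^2+3/n$ in (3) and $2\rho^2+(6+\epsilon)/n$ in (4).

The proof consists of two lemmas. By homogeneity we may take $\|r\|=2$. Put $t=(p+q)/2=r/2$ and $w=(p-q)/2$. Both are unit vectors, since $p^Tq=0$. Also $\|t\|_\infty=\rho$, and

$$p_jq_j=t_j^2-w_j^2. \tag{5}$$

Let $\Sigma$ be the unit sphere of the hyperplane $t^\perp$, and write

$$w=\zeta t+\eta u,\qquad u\in\Sigma,\quad \eta\ge0,\quad \zeta^2+\eta^2=1. \tag{6}$$

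This determines $u$ unless $\eta=0$. In that case any point of $\Sigma$ will do, and we take $u=u_0$, where $u_0$ is uniform on $\Sigma$ and independent of $U$.

**Lemma 1.** For every subspace $U$,

$$\|Pq\|^2\le\rho^2+\|u\|_4^4. \tag{7}$$

*Proof.* By (6) and the Cauchy–Schwarz inequality, $0\le w_j^2\le t_j^2+u_j^2$. So (5) gives

$$-u_j^2\le p_jq_j\le t_j^2,$$

and hence $(p_jq_j)^2\le t_j^4+u_j^4\le\rho^2t_j^2+u_j^4$. Now sum over $j$. □

Since $\rho\le1$ and $\|u\|_4\le1$, this already proves Proposition 1.

**Lemma 2.** Under the hypotheses of Theorem 1, $E\|u\|_4^4\le3/(n+1)$. Moreover, $n\|u\|_4^4\to3$ in probability as $n\to\infty$, uniformly in $t$ and $d$.

*Proof.* Let $W$ be an orthogonal matrix with $Wt=t$. Replacing $(U,u_0)$ by $(WU,Wu_0)$ preserves its distribution and turns $p,q,u$ into $Wp,Wq,Wu$. Thus $u$ and $Wu$ have the same distribution for all such $W$, so $u$ is uniform on $\Sigma$. We may therefore represent it as

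$$u=h/\|h\|,\qquad h=g-\xi t,\qquad g\sim N(0,I_n),\qquad \xi=t^Tg\sim N(0,1).$$

Here $h$ is a standard Gaussian vector in the $(n-1)$-dimensional space $t^\perp$. Its length is independent of its direction, $E\|h\|^4=(n-1)(n+1)$, and $h_j\sim N(0,1-t_j^2)$. Hence

$$(n-1)(n+1)\,E\|u\|_4^4=E\|h\|_4^4=3\sum_j(1-t_j^2)^2\le3\sum_j(1-t_j^2)=3(n-1),$$

which is the first claim.

For $k=2,4$ we have $\|t\|_k\le1$, so $\|h\|_k$ differs from $\|g\|_k$ by at most $|\xi|$. In probability,

$$n^{-1/4}\|g\|_4\to3^{1/4},\qquad n^{-1/2}\|g\|\to1,\qquad n^{-1/4}\xi\to0,$$

the first two by the weak law of large numbers. None of these three variables has a distribution that depends on $t$ or $d$. Therefore

$$n^{1/4}\|u\|_4=\frac{n^{-1/4}\|h\|_4}{n^{-1/2}\|h\|}\to3^{1/4}$$

in probability, uniformly in $t$ and $d$. □

*Proof of Theorem 1.* The two lemmas give $(E\|Pq\|)^2\le E\|Pq\|^2\le\rho^2+3/(n+1)$, which is (3). By Lemma 1, the event in (4) occurs whenever $n\|u\|_4^4\le3+\epsilon$. By Lemma 2, the probability of this tends to 1 uniformly. □

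**Remark.** The number $3+\epsilon$ in (4) cannot be replaced by any constant $\kappa<3$. To see this, let $n$ be even, $d=n/2$ and $t=(1,0,\dots,0)^T$. Then $\rho=1$ and $u_1=0$, so (5) and (6) give

$$\|Pq\|^2=(1-\zeta^2)^2\,(1+\|u\|_4^4).$$

By orthogonal invariance, $\zeta=(\|p\|^2-\|q\|^2)/\|r\|^2$ is distributed as $\big(\sum_{j\le d}g_j^2-\sum_{j>d}g_j^2\big)/\|g\|^2$. The central limit theorem shows that $\sqrt n\,\zeta$ converges in distribution to $\sqrt2\,Z$, where $Z\sim N(0,1)$. With Lemma 2, it follows that $n(\|Pq\|^2-\rho^2)$ converges in distribution to $3-4Z^2$, which exceeds $\kappa$ with positive probability.

## 4. The perfectly-centered algorithm

In this section and the next we count the iterations needed to reduce the duality gap by a factor $2^L$, where $L\ge1$. A *predictor step* is a step with $\gamma=0$. By (1) it multiplies the gap by $1-\theta$; if $\theta=1$ is reached, the pair is optimal and we stop.

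Following [2], the *anticipated* count is the one obtained by assuming that the high-probability event actually occurs. Specifically, we assume that every predictor step satisfies the inequality in (4) with $\epsilon=1$:

$$\|Pq\|\le\frac{\|r\|^2}{4}\Big(\rho^2+\frac4n\Big)^{1/2}. \tag{8}$$

It would suffice for this to hold once in every fixed number of iterations, since the gap never increases. As in [2], the resulting counts are conditional. They are not average-case bounds for a distribution of linear programs.

The idealized method of Sonnevend, Stoer and Zhao [5] fixes $\alpha\in(0,1)$ and begins each iteration with $Xs=\mu e$. It takes the longest predictor step that stays in $N(\alpha)$, and then recenters exactly without changing the gap.

By (1), the predictor length satisfies

$$\theta\ge\min\Big\{\frac12,\ \Big(\frac{\alpha\mu}{2\|Pq\|}\Big)^{1/2}\Big\},$$

where the second entry is read as $+\infty$ if $Pq=0$. Here $r=-\mu^{1/2}e$, so $\|r\|^2=n\mu$ and $\rho^2=1/n$. Thus (2) gives $\theta=\Omega(n^{-1/2})$, while (8) gives $\|Pq\|=O(n^{1/2}\mu)$ and $\theta=\Omega(n^{-1/4})$. This proves the following.

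**Theorem 2 ([2]).** For fixed $\alpha$, the perfectly-centered algorithm with exact recentering needs $O(n^{1/2}L)$ iterations. If its predictor steps satisfy (8), it needs $O(n^{1/4}L)$. □

## 5. The predictor-corrector algorithm

The second method of [2] begins each iteration in $N(\frac14)$ and takes the longest predictor step that stays in $N(\frac12)$. It then takes one corrector step, with $\gamma=\theta=1$.

**Lemma 3.** The corrector step preserves the gap and ends in $N(\frac14)$. The predictor step has length at least $\min\{\frac12,(\mu/(8\|Pq\|))^{1/2}\}$.

*Proof.* For the corrector, (1) gives $\mu(\theta)=\mu$. At its starting point $x_js_j\ge\mu/2$ for all $j$, so $\|r\|^2\le(\mu/2)^2/(\mu/2)=\mu/2$, and (2) gives $\|Pq\|\le\mu/4$. The vector in (1) therefore has norm at most $(1-\theta)\mu/2+\theta^2\mu/4$. This is at most $\mu/2$ on $[0,1]$ and equals $\mu/4$ at $\theta=1$.

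For the predictor, let $\theta$ be at most the stated minimum. Then the vector in (1) has norm at most $(1-\theta)\mu/4+\mu/8\le(1-\theta)\mu/2=\mu(\theta)/2$. □

In the predictor step $r_j^2=x_js_j\le5\mu/4$ and $\|r\|^2=n\mu$, so $\rho^2\le5/(4n)$. Lemma 3 then gives $\theta=\Omega(n^{-1/2})$ from (2), and $\theta=\Omega(n^{-1/4})$ from (8). We obtain the second consequence.

**Theorem 3 ([2]).** Started in $N(\frac14)$, the predictor-corrector algorithm needs $O(n^{1/2}L)$ iterations. If its predictor steps satisfy (8), it needs $O(n^{1/4}L)$. □
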